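\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\maxent}{\textsc{MaxEnt}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Analytical Approximations to Most Likely Matrices\\ under Arbitrary Sum Constraints, Uniformly in the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that all we know about a matrix is the values of some sums of its elements, or bounds on them. The maximum entropy matrix is known in closed form only for special patterns of sums. We give an analytical approximation for every pattern. Let the constraints be consistent linear equalities and inequalities whose coefficients are integers of total bit size $L$. For arbitrary real right-hand sides and any positive prior, we find a matrix that satisfies the constraints exactly and agrees with the maximum entropy matrix to relative error $\varepsilon$ in every element. This takes $\poly(L)\log\log(1/\varepsilon)$ exact operations on real numbers: arithmetic, comparisons, and roots. The count does not depend on the right-hand sides or the prior, so the result extends Tardos's theorem from linear programming to entropy maximization.

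The same bound holds when the total sum is bounded but unknown and we maximize the Stirling approximation to the number of realizations. In this model of computation the dependence on $\varepsilon$ is optimal, already for one $5\times5$ matrix, and roots of every prime order are necessary.
\end{abstract}

\section{Introduction}

A traffic matrix or a contingency table is seldom observed directly. More often we have the totals of some rows and columns, the loads on the links of a network, the margins of a many-dimensional table, or only bounds on such quantities. Among the matrices that fit this information, the \emph{most likely} is the one that can be realized in the largest number of ways.

Oikonomou \cite{Oik11} asked for this matrix in analytical form, and found it, within the Stirling approximation, for nine types of information. His solutions are products and quotients selected by a few comparisons, supplemented in the hardest cases by a series for the root of one equation. Such solutions have two virtues that the usual numerical methods lack. The work does not depend on the values of the data, and the smallest element comes out as accurately as the largest. We show that both virtues are available for \emph{every} system of sum constraints. Exact formulas are not, as the following example will show.

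\begin{example}\label{ex:cyc}
Let an $n\times n$ matrix have row sums $(1,\dots,1,\beta)$ and column sums $(\beta,1,\dots,1)$. Fix all elements to 0 except those in positions $(i,i)$, $(i,i+1)$ and $(n,1)$. Then $x_{ii}=x$, $x_{i,i+1}=1-x$ and $x_{n1}=\beta-x$ for some $x$, and the entropy is greatest when
\begin{equation}\label{eq:cyc}
x^n=(1-x)^{n-1}(\beta-x).
\end{equation}
As $\beta\to0$ we have $x_{n1}\sim\beta^n$, and as $\beta\to\infty$ we have $x_{12}\sim\beta^{-1/(n-1)}$. So an error that is a tiny fraction of the total sum may still be far larger than some of the elements. For $n=5$, $\beta=17$, equation (\ref{eq:cyc}) cannot be solved by radicals (\S\ref{sec:limits}).
\end{example}

\paragraph{Most likely matrices and maximum entropy}
The shape of the matrix plays no role, so we list its elements as $x=(x_1,\dots,x_N)$ and write $\Sigma x$ for their sum. The information is that $x$ lies in
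\[ P=\{x\in\R^N: Ax\leqslant b\}, \]
where $A$ is an $M\times N$ integer matrix of bit size $L$ and $b$ is real. The conditions $x\geqslant0$ are among the rows, and an equality counts as two rows. For sums over subsets the entries of $A$ are $0,\pm1$, and $L=O(MN)$.

A matrix with total $s$ can be built from $s$ distinguishable units in $s!/\prod_e x_e!$ ways. The Stirling approximation to the logarithm of this number is
\[ G(x)=(\Sigma x)\ln(\Sigma x)-\sum_e x_e\ln x_e, \]
the entropy difference function of \cite{Oik11}. If the constraints fix the total, maximizing $G$ is the case $w=(1,\dots,1)$ of the {\maxent} problem with prior $w>0$:
\begin{equation}\label{eq:f}
\text{minimize}\quad f(x)=\sum_e\Bigl(x_e\ln\frac{x_e}{w_e}-x_e\Bigr)\quad\text{over } P .
\end{equation}
We denote its unique solution by $\hat x$. If the total is not fixed, maximizing $G$ is a different problem, and its objective is not separable.

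By an \emph{operation} we mean an addition, subtraction, multiplication, division or comparison of real numbers, starting from the data and the constants 0 and 1. Taking the $q$th root of a positive number counts as $\lceil\log_2q\rceil$ operations. We count operations, not bits.

\paragraph{Summary and background}
We prove the following two theorems.

\begin{theorem}\label{th:main}
Given an integer matrix $A$, a real $b$, a real $w>0$ and an integer $k\geqslant1$, we can in $k\cdot\poly(L)$ operations either decide that $P$ is empty or find $x\in P$ with
\[ |x_e-\hat x_e|\leqslant 2^{-2^k}\,\hat x_e\qquad\text{for all } e. \]
Roots are taken only in the first $\poly(L)$ operations.
\end{theorem}

\begin{theorem}\label{th:G}
Suppose that $P$ is non-empty and bounded, and that at least two elements are not forced to be 0. Then $G$ has a unique maximizer $x^*$ on $P$, and the conclusion of Theorem \ref{th:main} holds with $x^*$ in place of $\hat x$.
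\end{theorem}

Thus for each $A$ and $k$ the data fall into finitely many cases, told apart by a short sequence of comparisons, and in each case a short sequence of formulas in radicals gives all the elements. Theorem \ref{th:main} is proved in \S\ref{sec:tools} to \S\ref{sec:newton}, and Theorem \ref{th:G} in \S\ref{sec:total}. In \S\ref{sec:int} we find the exact most likely \emph{integer} matrix, when the total is known and the constraints are totally unimodular. In \S\ref{sec:limits} we show that the growth in $k$ cannot be improved and that the roots cannot be avoided.

For given row and column sums with some elements fixed to 0, Coons and Sullivant \cite{CS21} determined the patterns that have a rational solution. The closest earlier results on operation counts also concern given row and column sums. Linial, Samorodnitsky and Wigderson \cite{LSW00} scale an $n\times n$ prior in $\poly(n)\log(1/\varepsilon)$ operations, and Dadush and Ramachandran \cite{DR24} reduce the number of iterations to $O(n^3\log(n/\varepsilon))$. There $\varepsilon$ is the error in the sums. Even for this case Theorem \ref{th:main} gives a stronger kind of accuracy and an exponentially better dependence on $\varepsilon$, at the price of roots and a much larger polynomial. For more general constraints, the bounds of \cite{SV19} and \cite{BLNW20} depend on the prior, and the guarantees are additive.

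Counts that depend on $A$ alone originate with Tardos's theorem on linear programming \cite{Tar86}. V\'egh \cite{Veg16} obtained such a count for flows with separable convex quadratic costs, and Cui, Li and Miao \cite{CLM26} recently did so for all separable convex quadratic programs. Hochbaum \cite{Hoc94}, using a result of Renegar \cite{Ren87}, showed that with rational operations this cannot extend to general convex costs. Theorem \ref{th:main} shows that for the entropy this obstacle is overcome by allowing roots and a factor $\log\log(1/\varepsilon)$.

\section{Linear constraints and robustness}\label{sec:tools}

We collect here the tools used in the rest of the paper. Proofs not given here are in the Appendix. Throughout, $\|\cdot\|$ is the maximum norm, and
\[ K=10\,(M+N)\Bigl(\sum_{i,e}|a_{ie}|\Bigr)^N,\qquad\text{so that}\quad \log K=\poly(L). \]

\subsection{Linear and quadratic programs}

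\begin{lemma}[Frank and Tardos \cite{FT87}]\label{le:lp}
Let $B$ be an integer matrix of full row rank and bit size $L'$. For the program $\min\{c\cdot z: Bz=b,\ z\geqslant0\}$ we can find an optimal basis, or detect infeasibility or unboundedness, in $\poly(L')$ steps. These consult $b$ and $c$ only through the signs of forms $g\cdot b$ and $g\cdot c$, where $g$ is an integer vector of bit size $\poly(L')$.
\end{lemma}

So a linear program with real data takes $\poly(L')$ operations. The same is true if the costs are \emph{logarithms} $c_j=\ln\gamma_j$ of known numbers, because the sign of $g\cdot c$ is found by comparing $\prod_j\gamma_j^{g_j}$ with 1. In that case the basic dual solution $y$ consists of rational combinations of the $\ln\gamma_j$, and each $e^{-y_i}$ is obtained with one root. No logarithm is ever evaluated in this paper.

Call a procedure \emph{linear} in some of its inputs if, once the outcomes of its comparisons are given, every number it computes is an affine function of those inputs. Lemma \ref{le:lp} finds an optimal point by a procedure linear in $(b,c)$.

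Next consider a test that receives a number $t$ and answers ``low'' or ``high''. We call it a \emph{threshold test} if it can also be run with $t$ left as a symbol, every branching that involves $t$ being a comparison of $t$ with a computed number. A test linear in $t$ is a threshold test.

\begin{lemma}[Megiddo's parametric search \cite{Meg79}]\label{le:search}
Let a threshold test for $t\in(l,h)$, $0\leqslant l<h\leqslant\infty$, take at most $T$ operations in either kind of run. Suppose it answers ``low'' for $t<\alpha$ and ``high'' for $t>\beta$, where $[\alpha,\beta]$ is an unknown finite interval that meets $[l,h]$. Then a point of $[\alpha,\beta]\cap[l,h]$ can be found in $O(T^2)$ operations.
\end{lemma}

The next lemma is a form of the familiar method of minimizing a separable function through a sequence of linear programs; compare \cite{HS90}, \cite{Chu16}.

\begin{lemma}\label{le:pl}
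Let $Q\subset\R^N$ be a non-empty polytope and $\varphi(x)=\sum_e\varphi_e(x_e)$, with each $\varphi_e$ convex and differentiable on $\R$. Suppose that whenever $\varphi_e$ is not linear, $x_e$ varies by at most $S$ on $Q$, and $|\varphi_e'(x_e+h)-\varphi_e'(x_e)|\leqslant V$ for $x\in Q$, $|h|\leqslant S$. Then for any $p\geqslant1$ we can find $x\in Q$ with
\[ \varphi(x)\leqslant\min_Q\varphi+3\cdot2^{-p}NSV \]
by minimizing $O(p)$ separable convex piecewise linear functions over $Q$. Each has $O(p)$ pieces per variable. Its slopes are values of the $\varphi_e'$ at points $x_e$ or $x_e\pm2^{-j}S$, where $x$ is the preceding solution.
\end{lemma}

\begin{lemma}\label{le:qp}
If all $d_e>0$ and $P$ is non-empty, the minimizer of $\sum_e d_e(x_e-c_e)^2/2$ on $P$ can be found exactly in $\poly(L)$ operations, without roots, by a procedure linear in $(b,c)$.
\end{lemma}

For rational data the operation count in Lemma \ref{le:qp} is a case of the theorem of \cite{CLM26}. We give a proof because we need real data and linearity.

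\subsection{Robustness of the solution}

We first put (\ref{eq:f}) in a convenient form. Find $x^0\in P$ by Lemma \ref{le:lp}, and let $C=\sum_e(x_e^0-w_e)^2/w_e$. Since
\[ (\sqrt x-\sqrt w)^2\leqslant x\ln(x/w)-x+w\leqslant (x-w)^2/w, \]
we have $\hat x_e\leqslant2w_e+2C$. For Theorem \ref{th:main} we add these bounds to the constraints. Then we find, by linear programming, the elements that vanish on all of $P$, and delete them. So from now on \emph{$P$ is bounded and contains a positive point}. As $x\ln x$ has slope $-\infty$ at 0, it follows that $\hat x>0$.

The following decomposition is standard; see \cite{CGST86}.

\begin{lemma}\label{le:dec}
Every $h\in\R^N$ is a sum of at most $N$ terms $\lambda g$, where $\lambda>0$ and $g$ is a non-zero integer vector with $\sum_e|g_e|\leqslant K$, such that each non-zero component of $g$ or of $Ag$ has the sign of the corresponding component of $h$ or of $Ah$. Up to sign, the entries of $g$ are 0, 1 or minors of $A$. The same holds for $A^T$, with at most $M$ terms.
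\end{lemma}

We will use two consequences repeatedly. If $x$ and $x+h$ are in $P$, so is $x$ plus any part of the sum. And by integrality, $\lambda\leqslant|h_e|$ if $g_e\ne0$, and $\lambda\leqslant|(Ah)_i|$ if $(Ag)_i\neq0$.

The next result says that the solution is robust in the \emph{relative} sense, with a constant independent of the data. This remains true when some terms of the entropy are replaced by linear ones.

\begin{lemma}\label{le:rob}
Partition the elements into sets $F$ and $U$. Suppose $|c_e-\ln(\hat x_e/w_e)|\leqslant\eta$ for $e\in F$, and $|\ln(w'_e/w_e)|\leqslant\eta$ for $e\in U$. Let $x'$ be any minimizer on $P$ of
\[ \bar f(x)=\sum_{e\in F}c_ex_e+\sum_{e\in U}\Bigl(x_e\ln\frac{x_e}{w'_e}-x_e\Bigr). \]
Then $|\ln(x'_e/\hat x_e)|\leqslant K\eta$ for all $e\in U$.
\end{lemma}

\begin{proof}
As above, $x'_e>0$ for $e\in U$. Let $\lambda g$ be a term of $x'-\hat x$. Both $\hat x+\lambda g$ and $x'-\lambda g$ are in $P$, so $g\cdot\nabla\bar f(x')\leqslant0\leqslant g\cdot\nabla f(\hat x)$. Subtracting,
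\[ \sum_{e\in U}g_e\ln(x'_e/\hat x_e)\leqslant K\eta . \]
Every summand is non-negative, and if $x'_e\ne\hat x_e$ then some term has $|g_e|\geqslant1$.
\end{proof}

\section{A first approximation to every element}\label{sec:first}

The elements of $\hat x$ may have very different orders of magnitude, none of them known in advance. We determine them one at a time, roughly from the largest to the smallest. Once an element is known approximately, we replace its term in $f$ by a linear one. Linear terms are handled exactly by Lemma \ref{le:lp}, so the large elements no longer hide the small ones.

\begin{proposition}\label{pr:first}
For any $r\geqslant1$, $\poly(L,r)$ operations give a vector $\tilde x>0$ with $|\ln(\tilde x_e/\hat x_e)|\leqslant2^{-r}$ for all $e$.
\end{proposition}

To prove this, let $\varepsilon=2^{-r}K^{-N}$. Suppose we have numbers $\tilde x_e$ with $|\ln(\tilde x_e/\hat x_e)|\leqslant\eta$ for $e$ in a set $F$. Initially $F$ is empty and $\eta=0$. Let $U$ be the set of remaining elements, write $\Sigma_Ux$ for their sum, and put
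\[ \ell(x)=\sum_{e\in F}x_e\ln\frac{\tilde x_e}{w_e}-\sum_{e\in U}x_e\ln w_e,\qquad
\bar f(x)=\ell(x)+\sum_{e\in U}(x_e\ln x_e-x_e). \]
Let $x'$ minimize $\bar f$ on $P$. By Lemma \ref{le:rob},
\begin{equation}\label{eq:xprime}
|\ln(x'_e/\hat x_e)|\leqslant K\eta,\qquad e\in U.
\end{equation}

\subsection{The sum of the remaining elements}

We estimate $t'=\Sigma_Ux'$ by treating the elements of $U$ as a single one. Let $x^0$ minimize $\ell(x)+\Sigma_Ux\,(\ln\Sigma_Ux-1)$ on $P$, and let $t_0=\Sigma_Ux^0$, which is positive. Then $x^0$ solves the linear program
\begin{equation}\label{eq:lpt}
\text{minimize}\quad \ell(x)+(\ln t)\,\Sigma_Ux\quad\text{over }P
\end{equation}
for $t=t_0$. If $x$ solves it for another $t$, adding the two optimality inequalities gives $(\ln t-\ln t_0)(\Sigma_Ux-t_0)\leqslant0$.

Consider the test that solves (\ref{eq:lpt}) and answers ``low'' exactly when $\Sigma_Ux>t$. By the last inequality it answers ``low'' for $t<t_0$ and ``high'' for $t>t_0$. Each question about the costs in Lemma \ref{le:lp} compares an integer power of $t$ with a known number, that is, $t$ with a root. The basic solution depends on $t$ only through the basis. So this is a threshold test, and Lemma \ref{le:search} finds $t_0$ exactly in $\poly(L)$ operations.

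The optimality of $x^0$ and of $x'$ gives
\[ \ell(x')-\ell(x^0)+(t'-t_0)\ln t_0\geqslant0,\qquad
\ell(x^0)-\ell(x')+\sum_{e\in U}(x^0_e-x'_e)\ln x'_e\geqslant0 . \]
Add these, and use $\ln x'_e\leqslant\ln t'$ and $\sum_Ux'_e\ln x'_e\geqslant t'\ln(t'/N)$. The result is
\[ (1-t_0/t')\ln(t'/t_0)\leqslant\ln N . \]
If $t'\geqslant2t_0$ this gives $t'\leqslant N^2t_0$, and if $t'\leqslant t_0/2$ it gives $t'\geqslant t_0/N$. So in all cases $t_0/(2N)\leqslant t'\leqslant2N^2t_0$. With $S=2N^2t_0$ we obtain
\begin{equation}\label{eq:scale}
\frac{S}{4N^4}\leqslant\mu\leqslant S,\qquad\text{where }\mu=\max_{e\in U}x'_e .
\end{equation}

\subsection{The largest remaining element}

Let $Q$ be the part of $P$ where $x_e\leqslant S$ for all $e\in U$. It contains $x'$. For $e\in U$, replace the $e$th term of $\bar f$ to the left of $2^{-p}S$ by its tangent there. This lowers the term by at most $2^{-p}S$ on $x_e\geqslant0$, and makes its derivative $\ln(\max(x_e,2^{-p}S)/w_e)$.

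Lemma \ref{le:pl} now applies with $V=p+1$, and all the costs in its linear programs are logarithms of known numbers. So in $\poly(L,p)$ operations we get $x\in Q$ with $\bar f(x)-\bar f(x')\leqslant(3p+4)2^{-p}NS$. For $e\in U$ the $e$th term of $\bar f$ has second derivative at least $1/S$ on $(0,S]$, so
\[ (x_e-x'_e)^2\leqslant(6p+8)\,2^{-p}NS^2,\qquad e\in U. \]
By (\ref{eq:scale}), some $p=O(\log(N/\varepsilon))$ makes $|x_e-x'_e|\leqslant\varepsilon\mu/4$ on $U$.

Choose the $e\in U$ with the largest $x_e$. Then $x'_e\geqslant\mu/2$, so $|\ln(x_e/x'_e)|\leqslant\varepsilon$. Set $\tilde x_e=x_e$ and move $e$ to $F$. By (\ref{eq:xprime}), the new $F$ satisfies our assumption with $K\eta+\varepsilon$ in place of $\eta$. After $N$ rounds $U$ is empty and $\eta\leqslant K^N\varepsilon=2^{-r}$. This proves Proposition \ref{pr:first}.

\section{The product form and its refinement}\label{sec:newton}

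The solutions in \cite{Oik11} are products with one factor for each constraint, the factor being 1 when the constraint is slack. We work with an approximate version of this form. Call $(x,\theta)$ an \emph{$\eta$-form for $w$} if $x\in P$, $x>0$, $\theta\in(0,1]^M$, $\theta_i=1$ whenever $(Ax)_i<b_i$, and
\begin{equation}\label{eq:form}
x_e=\rho_e\,w_e\prod_i\theta_i^{a_{ie}}\qquad\text{with}\quad|\ln\rho_e|\leqslant\eta\quad\text{for all }e .
\end{equation}
These are the optimality conditions of (\ref{eq:f}) for the prior $(\rho_ew_e)$, with multipliers $-\ln\theta_i$. So by Lemma \ref{le:rob} with $F$ empty,
\begin{equation}\label{eq:formerr}
|\ln(x_e/\hat x_e)|\leqslant K\eta\quad\text{for all }e.
\end{equation}

\begin{proposition}\label{pr:start}
For any $r\geqslant1$, a $2^{-r}$-form can be found in $\poly(L,r)$ operations.
\end{proposition}

\begin{proof}
Let $\varepsilon=2^{-r}/(5K)$, and take $\tilde x$ with $|\ln(\tilde x_e/\hat x_e)|\leqslant\varepsilon$ from Proposition \ref{pr:first}. The interval $I_e=[(1-2\varepsilon)\tilde x_e,(1+2\varepsilon)\tilde x_e]$ contains $\hat x_e$. Put $c_e=\ln(\tilde x_e/w_e)$ and $\gamma=\ln(1+4K\varepsilon)$, so that $\gamma>K\varepsilon$. Let $x$ minimize on $P$ the separable function whose $e$th term has slope $c_e-\gamma$ to the left of $I_e$, $c_e$ on $I_e$, and $c_e+\gamma$ to the right. This is a linear program whose costs are logarithms.

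Suppose $x_e\notin I_e$ for some $e$, and take a term $\lambda g$ of $x-\hat x$ with $g_e\neq0$. Moving from $x$ in the feasible direction $-g$ moves each affected coordinate towards $\hat x$. So the objective decreases at a rate of at least
\[ g\cdot c+\gamma\geqslant g\cdot\nabla f(\hat x)-K\varepsilon+\gamma>0, \]
which is impossible. Hence $x_e\in I_e$ for all $e$.

The dual solution gives $y\geqslant0$, vanishing on the slack constraints, with $|c_e+(A^Ty)_e|\leqslant\gamma$. Put $\theta_i=e^{-y_i}$. Then (\ref{eq:form}) holds with $\eta=\gamma+3\varepsilon\leqslant5K\varepsilon$.
\end{proof}

We improve a form by a version of Newton's method. The step is rational, and it does not require knowing which constraints are tight at $\hat x$.

\begin{proposition}\label{pr:newton}
From an $\eta$-form with $\eta\leqslant K^{-4}$ we can compute a $K^8\eta^2$-form in $\poly(L)$ operations, without roots.
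\end{proposition}

\begin{proof}
Put $y_i=1-\theta_i$, which is non-negative and vanishes on the constraints slack at $x$. Let $x'$ be given by Lemma \ref{le:qp} with
\begin{equation}\label{eq:step}
d_e=1/x_e,\qquad c_e=x_e\bigl(2-\rho_e+(A^Ty)_e\bigr).
\end{equation}
Write $x'_e=x_e(1+u_e)$. The optimality conditions say that there is a $z\geqslant0$, vanishing on the constraints slack at $x'$, such that
\begin{equation}\label{eq:kkt}
u_e+(\rho_e-1)+\bigl(A^T(z-y)\bigr)_e=0\quad\text{for all }e.
\end{equation}
Among all such $z$ choose one with least $\|z-y\|$, by linear programming, and set
\[ \theta'_i=\frac{\theta_i}{\theta_i+z_i}=\frac{\theta_i}{1+z_i-y_i}. \]
Then $\theta'_i\in(0,1]$, and $\theta'_i=1$ on the constraints slack at $x'$.

First we bound $u$. Let $\lambda g$ be a term of $x'-x$. Then $(Ag)_i\leqslant0$ on the constraints tight at $x$, and $(Ag)_i\geqslant0$ on those tight at $x'$. Hence $(z-y)\cdot Ag\geqslant0$. Since $|\rho_e-1|\leqslant2\eta$, (\ref{eq:kkt}) gives $\sum_eg_eu_e\leqslant2K\eta$. All summands are non-negative, so $\|u\|\leqslant2K\eta$. In particular $x'>0$.

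Next we bound $z-y$. Decompose it by Lemma \ref{le:dec} for $A^T$, and consider a term $\lambda h$ with $A^Th=0$. The slack vectors $\sigma=b-Ax$ and $\sigma'=b-Ax'$ satisfy $h\cdot\sigma=h\cdot\sigma'$. Where $\sigma_i>0$ we have $y_i=0$, so $h_i\geqslant0$. Where $\sigma'_i>0$ we have $z_i=0$, so $h_i\leqslant0$. Therefore both products are 0, and $h_i=0$ wherever $\sigma'_i>0$. Subtracting all such terms from $z$ gives a vector that lies between $y$ and $z$ in each coordinate and is again an admissible multiplier. The remaining terms have $\lambda\leqslant\|A^T(z-y)\|\leqslant3K\eta$. By the choice of $z$,
\[ \|z-y\|\leqslant3MK^2\eta\leqslant K^3\eta . \]

Finally, the numbers $\rho'_e$ that belong to $(x',\theta')$ satisfy
\[ \ln\rho'_e=\ln\rho_e+\ln(1+u_e)+\sum_ia_{ie}\ln(1+z_i-y_i). \]
By (\ref{eq:kkt}) the first-order terms cancel. As $|\ln(1+v)-v|\leqslant v^2$ for $|v|\leqslant1/2$, we are left with $|\ln\rho'_e|\leqslant(4+4K^2+K^7)\eta^2\leqslant K^8\eta^2$.
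\end{proof}

Start with a $K^{-9}$-form from Proposition \ref{pr:start}, and apply Proposition \ref{pr:newton} $k$ times. Each step squares $K^8\eta$, so at the end $K^8\eta\leqslant K^{-2^k}$. By (\ref{eq:formerr}), this proves Theorem \ref{th:main}.

\section{Unknown total sum}\label{sec:total}

In the cases treated in \cite{Oik11}, the maximizer of $G$ is the {\maxent} matrix with the largest admissible total. This is not so in general.

\begin{example}
Let a $2\times2$ matrix have $x_{22}=0$ and all row and column sums at most 1. The largest total is 2. Since $G$ is increasing, its maximizer has $x_{11}=a$ and $x_{12}=x_{21}=1-a$ for some $a$. Differentiating gives $(1-a)^2=a(2-a)$. So $a=1-1/\sqrt2$, and the most likely total is $1+1/\sqrt2$.
\end{example}

Assume the hypotheses of Theorem \ref{th:G}. After deleting the elements forced to be 0 we have $N\geqslant2$, and $P$ contains a positive point. Let $f_t$ and $x(t)$ be the objective and the solution of (\ref{eq:f}) for the prior $(t,\dots,t)$. For $x\ne0$,
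\[ G(x)=\max_{t>0}\bigl(-f_t(x)-t\bigr), \]
the maximum being attained at $t=\Sigma x$. Let $x^*$ be a maximizer of $G$ and $s=\Sigma x^*$. Since $G(x^*)>0$ we have $s>0$, and so $x^*=x(s)$. It remains to find $s$.

\subsection{An equation for the total}

The obvious equation $\Sigma x(t)=t$ can be very badly conditioned when one element dominates the others. Instead we use the largest total to which a matrix can be \emph{increased},
\[ D(x)=\max\{\Sigma x': x'\in P,\ x'\geqslant x\},\qquad x\in P . \]
At positive points $\partial G/\partial x_e=\ln(\Sigma x/x_e)>0$, so $D(x^*)=s$. Also, for $x,x'\in P$ and $\varepsilon\geqslant0$,
\begin{equation}\label{eq:D}
x'_e\geqslant x_e-\varepsilon\ \text{ for all }e\qquad\Longrightarrow\qquad D(x)\geqslant\Sigma x'-K^2\varepsilon .
\end{equation}
Indeed, the terms of $x'-x$ that have a negative component have $\lambda\leqslant\varepsilon$. Adding only the other terms to $x$ gives a point of $P$ above $x$ with total at least $\Sigma x'-NK\varepsilon$. It follows from (\ref{eq:D}) that $|D(x)-D(\bar x)|\leqslant K^2\|x-\bar x\|$ on $P$.

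The equation $D(x(t))=t$ is well conditioned for all data:

\begin{proposition}\label{pr:cond}
Let $t>0$, $t\neq s$, and $\delta=|s-t|/(s+t)$. If $t<s$ then $D(x(t))\geqslant t(1+\delta/K^6)$. If $t>s$ then $D(x(t))\leqslant t(1-\delta/K^6)$.
\end{proposition}

\begin{proof}
Put $p=x^*/s$, $u=x(t)/t$, $\nu=\Sigma u$ and $H=\sum_e(\sqrt{u_e}-\sqrt{p_e})^2$. Adding the optimality inequalities of $x(t)$ and $x(s)$ gives $\sum_e(sp_e-tu_e)\ln(u_e/p_e)\geqslant0$. From $\ln v\leqslant2(\sqrt v-1)$ we get
\[ \sum_ep_e\ln(u_e/p_e)\leqslant\nu-1-H,\qquad \sum_eu_e\ln(u_e/p_e)\geqslant\nu-1+H . \]
Therefore
\begin{equation}\label{eq:hell}
(s-t)(\nu-1)\geqslant(s+t)H .
\end{equation}
If $t<s$, then $\nu\geqslant1$ and $D(x(t))\geqslant t\nu$. If $t>s$, then $\nu\leqslant1$, so all $u_e<1$ and all partial derivatives of $f_t$ at $x(t)$ are negative. Then $x(t)$ cannot be increased within $P$, and $D(x(t))=t\nu$. In both cases we are done if $|\nu-1|\geqslant\delta/K^6$.

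Otherwise (\ref{eq:hell}) gives $H\leqslant\delta^2/K^6$, and so $\|u-p\|\leqslant3\delta/K^3$. Now
\[ x(t)-x^*=(t-s)p+t(u-p), \]
and the last vector has norm at most $\varepsilon=3|t-s|/K^3$. If $t>s$, (\ref{eq:D}) gives
\[ s=D(x^*)\geqslant t\nu-K^2\varepsilon\geqslant t-(t-s)(K^{-6}+3/K)>s, \]
a contradiction. If $t<s$, (\ref{eq:D}) gives $D(x(t))\geqslant s-K^2\varepsilon\geqslant t+(s-t)/2\geqslant t(1+\delta/2)$.
\end{proof}

In particular $s$ is the only root of $D(x(t))=t$, so $x^*$ is unique.

Suppose now that $x\in P$ and $|\ln(x_e/x_e(t))|\leqslant\zeta\leqslant1$ for all $e$. Then $\|x-x(t)\|\leqslant2\zeta D(x(t))$, so $D(x)/D(x(t))$ is within $2K^2\zeta$ of 1. Answer ``low'' if $D(x)>t$, and ``high'' otherwise. By Proposition \ref{pr:cond}, this correctly tells whether $t<s$ whenever
\begin{equation}\label{eq:test}
|s-t|>4K^8\zeta\,(s+t).
\end{equation}

\subsection{Solving the equation}

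Let $\bar s$ be the largest total on $P$. Taking $x=x^*$ and $\varepsilon=s$ in (\ref{eq:D}) shows that $\bar s/(K^2+1)\leqslant s\leqslant\bar s$. Bisect $[0,\bar s]$ with the above test, obtaining $x$ from Proposition \ref{pr:start}. After $j$ steps, $s$ is located to within $(2^{-j}+8K^8\zeta)\bar s$. So in $\poly(L)$ operations we reach the following state, with $\eta=K^{-21}$:
\begin{equation}\label{eq:state}
\text{we have $t_0$ with $|s/t_0-1|\leqslant\eta$, and an $\eta$-form $(x,\theta)$ for the prior $t_0$.}
\end{equation}

We now square the error. For $|t/t_0-1|\leqslant\eta$ put $t'=t_0/(2-t/t_0)$. Then $|\ln(t'/t_0)|\leqslant2\eta$ and $|\ln(t'/t)|\leqslant2\eta^2$. So $(x,\theta)$ is a $3\eta$-form for the prior $t'$, with $\rho_e$ replaced by $\rho_e(2-t/t_0)$. Proposition \ref{pr:newton} turns it into a $9K^8\eta^2$-form $(x',\theta')$ for $t'$, which is a $K^9\eta^2$-form for $t$. Apply the test to $x'$, with $\zeta=K^{10}\eta^2$. By (\ref{eq:test}) it is correct whenever $|s-t|>K^{19}\eta^2t_0$.

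In (\ref{eq:step}) the weights $d$ do not depend on $t$, and $c$ is affine in $t$. By Lemmas \ref{le:qp} and \ref{le:lp}, the computation of $x'$ and $D(x')$, and hence the whole test, is linear in $t$. So Lemma \ref{le:search} gives $t_1$ with
\[ |t_1/t_0-1|\leqslant\eta,\qquad|s-t_1|\leqslant K^{19}\eta^2t_0, \]
in $\poly(L)$ operations and without roots. With the form $(x',\theta')$ for $t_1$, this restores (\ref{eq:state}) with $K^{20}\eta^2$ in place of $\eta$.

After $k$ rounds $K^{20}\eta\leqslant K^{-2^k}$. The final form is a $3\eta$-form for the prior $s$, so $|\ln(x_e/x^*_e)|\leqslant3K\eta$ by (\ref{eq:formerr}). This proves Theorem \ref{th:G}.

\section{Integer matrices}\label{sec:int}

When the constraints concern rows, columns, the total sum and individual elements of a 2-dimensional matrix, $A$ is totally unimodular. We can then remove the Stirling approximation altogether.

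\begin{corollary}\label{co:int}
Let $A$ be totally unimodular, $b$ integral and $P$ non-empty, and let the constraints fix the total sum $s$. If rounding down is also allowed as an operation, an integer point of $P$ that maximizes $s!/\prod_ex_e!$ can be found in $\poly(L)\log\log(s+4)$ operations.
\end{corollary}

The general method of Hochbaum and Shanthikumar \cite{HS90} has a factor $\log s$ here. The proof uses their kind of proximity argument.

\begin{proof}
Take $w=(1,\dots,1)$, and let $z$ be an integer maximizer. Suppose a term $\lambda g$ of $z-\hat x$ has $\lambda>1$. Then $z-g$ is an integer point of $P$. If $g_e>0$, all $g_e$ factors of $z_e!/(z_e-g_e)!$ exceed $\hat x_e$. If $g_e<0$, all $|g_e|$ factors of $(z_e-g_e)!/z_e!$ are less than $\hat x_e$. Hence
\[ \prod_e\frac{z_e!}{(z_e-g_e)!}>\prod_e\hat x_e^{\,g_e}=\exp\bigl(g\cdot\nabla f(\hat x)\bigr)\geqslant1, \]
contradicting the choice of $z$. So all $\lambda\leqslant1$. Since $\|g\|=1$ by total unimodularity, $\|z-\hat x\|\leqslant N$.

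Theorem \ref{th:main} with $k=\lceil\log_2\log_2(s+4)\rceil$ gives $x$ with $\|x-\hat x\|\leqslant1$. So $z_e$ is within $N+2$ of $\lfloor x_e\rfloor$. On the non-negative part of this box, interpolate $\ln z_e!$ linearly between the integers, with one variable for each piece. The result is a totally unimodular linear program whose costs are logarithms of integers. An optimal basic solution is integral, and Lemma \ref{le:lp} finds one.
\end{proof}

\section{Fixed elements and the limits of analytical forms}\label{sec:limits}

We return to Example \ref{ex:cyc}, which has only row sums, column sums and elements fixed to 0. For rational operations, lower bounds of order $\log\log(1/\varepsilon)$ go back to \cite{Ren87}.

\begin{proposition}\label{pr:lower}
(a) Let $n=5$ and $\beta=17$. Obtaining from the data a number within relative error $2^{-2^k}$ of $\hat x_{11}$ takes at least $k/2-O(1)$ operations.

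(b) Let $q$ be a prime and $n=q+1$. A procedure with a bounded number of operations, whose roots all have orders prime to $q$, cannot approximate $\hat x_{12}$ within a bounded factor for all $\beta>0$.
\end{proposition}

\begin{proof}
(a) Putting $x=t/(1+t)$ in (\ref{eq:cyc}) gives $t^5-16t-17=0$. Modulo 5 this is the irreducible Artin--Schreier polynomial $t^5-t-2$. It is negative at $-2$ and 0 and equals $29/243$ at $-4/3$, and its derivative has two real zeros. So it has exactly three real roots, and its Galois group is $S_5$. Hence no computed number $\xi$ equals $\hat x_{11}$.

After $T$ operations, all computed numbers lie in a field of degree at most $2^T$ over $\mathbb Q$. Let $h$ be the absolute logarithmic height. The height of a sum, difference, product or quotient of $a$ and $a'$ is at most $h(a)+h(a')+\ln2$, and taking a root does not increase the height. So $\gamma=\xi-\hat x_{11}$ is non-zero, of degree $d\leqslant5\cdot2^T$ and height $O(2^T)$. Liouville's inequality $|\gamma|\geqslant e^{-d\,h(\gamma)}$ (\S1.5 of \cite{BG06}) gives $2^k=O(4^T)$.

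(b) By induction on the operations, for all large $\beta$ the procedure follows one path, and each number it computes is a convergent Puiseux series in $1/\beta$ whose exponents have denominators prime to $q$. So the output is 0 or asymptotic to $C\beta^a$ with $a\ne-1/q$. But $\hat x_{12}\sim\beta^{-1/q}$.
\end{proof}

\section{Conclusion}

Table \ref{tab:sum} lists the results. The first two lines apply to sums over any subsets, so they include bounds on rows, columns and elements together, arbitrary fixed elements, link loads, and the margins of tables of any dimension.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}\hline
\emph{Problem} & \emph{Accuracy} & \emph{Operations}\\ \hline
{\maxent}, integer $A$, any positive prior & relative, $\varepsilon$ & $\poly(L)\log\log(1/\varepsilon)$\\
Maximum of $G$, integer $A$, bounded total & relative, $\varepsilon$ & $\poly(L)\log\log(1/\varepsilon)$\\
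Integer matrix, as in Corollary \ref{co:int} & exact & $\poly(L)\log\log(s+4)$\\
One $5\times5$ matrix with fixed zeros & relative, $\varepsilon$ & $\Omega(\log\log(1/\varepsilon))$\\ \hline
\end{tabular}
\caption{\label{tab:sum}Summary of the operation counts.}
\end{table}

The polynomials are large, and we have not tried to reduce them. The bounds count exact operations on real numbers, and we make no claim about the bit lengths of intermediate results.

\appendix
\section{Auxiliary results and proofs}

\subsection*{Proof of Lemma \ref{le:lp}}

We recall the argument of \cite{FT87}, to show how the data are consulted. Given $c\in\R^n$ and an integer $H\geqslant1$, we find an integer vector $\bar c$ such that $g\cdot\bar c$ and $g\cdot c$ have the same sign for all integer $g$ with $\sum|g_i|\leqslant H$.

If $c=0$, take $\bar c=0$. Otherwise let $\mu=\|c\|$, which is one of the $\pm c_j$. Put $\varepsilon=1/(4H)$ and $Q=2^{n^2}\varepsilon^{-n}$. Bisection, which asks only for signs of integer forms in $c$, gives rationals $\alpha_i$ within $\varepsilon/Q$ of $c_i/\mu$. The simultaneous approximation algorithm of \cite{LLL82} gives, in polynomial time, integers $1\leqslant q\leqslant Q$ and $v_i$ with $|q\alpha_i-v_i|\leqslant\varepsilon$.

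The vector $c'=qc-\mu v$ consists of integer forms in $c$, and $\|c'\|\leqslant\mu/(2H)$. It vanishes wherever $c_i/\mu$ is $0$ or $\pm1$, so its support is smaller than that of $c$. The sign of $g\cdot c$ is that of $g\cdot v$ if this is non-zero, and that of $g\cdot c'$ otherwise. So we find $\bar c'$ recursively and put $\bar c=(H\|\bar c'\|+1)v+\bar c'$. There are at most $n$ levels, and all integers have $\poly(n,\log H)$ bits.

Whether a basis is primal or dual feasible depends only on the signs of forms in $b$ or in $c$ whose coefficients are minors of $B$, up to sign. Take $H=2^{\poly(L')}$ large enough for these forms, replace $b,c$ by $\bar b,\bar c$, and solve the new program by any polynomial-time method. \qed

\subsection*{Proof of Lemma \ref{le:search}}

Run the test with $t$ as a symbol, shrinking $(l,h)$ while keeping $l\leqslant\beta$ and $h\geqslant\alpha$. A comparison with a threshold outside $(l,h)$ has the same outcome throughout the interval. For a threshold $\tau$ inside, run the test at $\tau$. If it answers ``low'', then $\tau\leqslant\beta$, and we set $l=\tau$. Otherwise $\tau\geqslant\alpha$, and we set $h=\tau$.

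At the end the answer is the same for all $t\in(l,h)$. If it is ``low'', then $h\leqslant\beta$, and we return $h$. If it is ``high'', then $l\geqslant\alpha$, and we return $l$. \qed

\subsection*{Proof of Lemma \ref{le:pl}}

Call $\varphi(x)-\min_Q\varphi$ the gap of $x$. The linearization of $\varphi$ at any point of $Q$ lies between $\varphi-NSV$ and $\varphi$ on $Q$. So minimizing it gives a point with gap at most $NSV$.

Given $x\in Q$, let $[v]$ denote $v$ rounded away from 0 to one of the numbers $\pm2^{-j}S$, $0\leqslant j\leqslant p$. For non-linear $\varphi_e$ and $|h|\leqslant S$ put
\[ m_e(h)=\int_0^h\varphi_e'(x_e+[v])\,dv, \]
and for linear $\varphi_e$ put $m_e(h)=h\varphi'_e$. Then $m_e$ is convex and piecewise linear, and $m_e(h)\geqslant\varphi_e(x_e+h)-\varphi_e(x_e)$. Since $|[v]|\leqslant2|v|$ unless $|v|<2^{-p}S$,
\[ m_e(h/2)\leqslant\tfrac12\bigl(\varphi_e(x_e+h)-\varphi_e(x_e)\bigr)+2^{-p}SV . \]
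Let $x'$ minimize $\sum_em_e(x'_e-x_e)$ on $Q$. Comparing $x'$ with the midpoint of $x$ and a minimizer of $\varphi$, we see that the gap of $x'$ is at most half the gap of $x$, plus $2^{-p}NSV$. After $p$ steps it is at most $3\cdot2^{-p}NSV$. \qed

\subsection*{Proof of Lemma \ref{le:dec}}

The real vectors $g$ that satisfy the sign conditions form a pointed polyhedral cone containing $h$. By Carath\'eodory's theorem, $h$ is a sum of at most $N$ vectors on extreme rays. Each ray is determined by $N-1$ independent equations $g_e=0$ or $(Ag)_i=0$. By Cramer's rule it contains an integer vector whose entries are, up to sign, 0, 1 or minors of $A$. No minor exceeds $(\sum|a_{ie}|)^N$ in absolute value. The argument for $A^T$ is the same. \qed

\subsection*{Proof of Lemma \ref{le:qp}}

Let $\varphi$ be the objective and $x^*$ its minimizer. The outer loop below, which minimizes the largest slack and then discards a constraint, is of the kind used in \cite{CLM26}.

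\paragraph{Changing the right-hand side}
Let $x,x'$ minimize $\varphi$ on two polyhedra defined by the same rows of $\pm A$ and $\pm I$, with right-hand sides differing by at most $\delta$. We claim that
\begin{equation}\label{eq:rhs}
\|x'-x\|\leqslant K^2\delta .
\end{equation}
Suppose a term $\lambda g$ of $x'-x$ has $\lambda>\delta$. A row $a$ tight at $x$ cannot have $a\cdot g>0$, since then $a\cdot(x'-x)\geqslant\lambda>\delta$. So $g$ is a feasible direction at $x$. Likewise $-g$ is a feasible direction at $x'$. This gives $\sum_ed_eg_e(x'_e-x_e)\leqslant0$, contrary to the signs of $g$. So all $\lambda\leqslant\delta$, and (\ref{eq:rhs}) follows.

\paragraph{A starting point}
We keep a set $J$ of constraints, initially all of them, such that the others are slack at $x^*$. Then $x^*$ minimizes $\varphi$ on the polyhedron $P_J$ that they define. If $J$ is empty, $x^*=c$. Otherwise let $\sigma$ be the largest slack of $x^*$ in $J$.

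By linear programming, find $x^0\in P_J$ whose largest slack in $J$ is least, and so at most $\sigma$. By solving linear equations, find the minimizer $x$ of $\varphi$ subject to $A_Jx=A_Jx^0$. The point $x^*$ minimizes $\varphi$ on the parallel affine space through $x^*$. So (\ref{eq:rhs}) gives $R=\|x-x^*\|\leqslant K^2\sigma$.

\paragraph{Minimizing in a box}
For $r>0$ let $x^r$ minimize $\varphi$ on the part of $P_J$ within distance $r$ of $x$. Then $\|x^r-x\|=\min(r,R)$. Put $\varepsilon=1/(16K^3)$. We compute a point $\xi^r$ with $\|\xi^r-x^r\|\leqslant\varepsilon r$.

Number the elements so that $d_1\geqslant\dots\geqslant d_N$. At step $j$ the first $j-1$ coordinates have been fixed. Apply Lemma \ref{le:pl} to the others, with $S=2r$ and $V=2rd_j$. The gap is at most $12\cdot2^{-p}Nd_jr^2$, so the $j$th coordinate found is within $(24\cdot2^{-p}N)^{1/2}r$ of that of the current minimizer. Fix it at the value found. The problem stays feasible, and by (\ref{eq:rhs}) the minimizer moves by at most $K^2$ times this error. For some $p=O(\log K)$ the $N$ moves add up to at most $\varepsilon r$.

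\paragraph{Discarding a constraint}
Answer ``low'' for $r$ exactly when $\|\xi^r-x\|>r/2$. This test is linear in $r$, and answers ``low'' for $r<R$ and ``high'' for $r>4R$. So Lemma \ref{le:search} gives $r\in[R,4R]$. If $r=0$, then $x=x^*$ and we stop.

Otherwise $\sigma>0$ and $x^r=x^*$. The slacks of $\xi^r$ and $x^*$ then differ by at most $K\varepsilon r\leqslant\sigma/4$. So the constraint of $J$ with the largest slack at $\xi^r$ has slack at least $\sigma/2$ at $x^*$. We remove it from $J$ and repeat, at most $M$ times.

All the linear programs have matrices of bit size $\poly(L)$, and costs and right-hand sides affine in $(b,c,r)$. The matrices of the linear equations depend only on $A$ and $d$, and the thresholds in the search are affine in $(b,c)$. So the procedure takes $\poly(L)$ operations, uses no roots, and is linear in $(b,c)$. \qed

\end{document}
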